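# Zigzag path carries mass and friction: Newtonian and Langevin limits of Hamiltonian zigzag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian zigzag is the Hamiltonian dynamics of a Laplace-distributed momentum. It turns into the Markovian zigzag process when the momentum magnitudes are refreshed ever more often. We ask what law of motion these samplers obey along a long direction of the target. For Gaussian targets in which the regression of each coordinate on the others has a short coefficient vector, we prove that Hamiltonian zigzag moves as a Newtonian particle of mass exactly two. The error bound is explicit, and the proof uses an exact identity in place of ergodicity. The same mass appears under non-Gaussian hierarchical models. With unit conditional variances, refreshing the magnitudes at rate $\gamma$ adds the friction $\mathbb E[Z\tanh(\gamma Z)]$, where $Z$ is standard normal. The limit is thus Langevin dynamics, with Markovian zigzag at its overdamped end. The friction comes from a closed formula for asymptotic variances on symmetric unimodal univariate targets, which also shows that memory helps every odd observable and hurts every even one. With no fitted parameter, the theory predicts an efficiency ratio of 1.73 between two integration times for which published benchmarks give 1.68 to 1.80.

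## 1 Introduction

Hamiltonian Monte Carlo (HMC) and the zigzag sampler both use an auxiliary variable to keep a Markov chain moving in a consistent direction (Duane et al. 1987; Bierkens et al. 2019). Nishimura, Zhang and Suchard (2025) showed how closely the two are related. Under the Laplace momentum of Nishimura et al. (2020), Hamiltonian dynamics follows a zigzag path. If the momentum magnitudes are refreshed more and more often while the signs are kept, this *Hamiltonian zigzag* converges to the usual *Markovian zigzag*. Chin and Nishimura (2024) extend the correspondence to other piecewise deterministic samplers.

In the experiments of Nishimura et al. (2025), the two zigzags differ most along the principal component of a strongly correlated Gaussian. Each coordinate reverses direction many times before that component moves appreciably, so the slow motion cannot be read off from the equations. This raises the question of the present article: *seen from far away, what law of motion does a zigzag obey, and how does the law depend on the length of its memory?*

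Existing answers concern the Markovian end. Bierkens and Duncan (2017) compute its asymptotic variance in one dimension, and Bierkens et al. (2022) find its high-dimensional limits on a standard Gaussian. Lu and Wang (2022) and Lu and Luo (2026) give upper and lower bounds on mixing times for a version with Gaussian velocities.

The work closest to ours is Bierkens et al. (2025). For a Gaussian ridge of vanishing width in fixed dimension, they obtain an Ornstein–Uhlenbeck limit, with an explicit coefficient in dimension two. Their theorem excludes ridges parallel to a zigzag velocity, a case that Bierkens (2026) lists as not yet understood. The compound symmetric benchmark of Nishimura et al. (2025) is of this excluded kind. Hamiltonian limits are known for some other samplers, whose fast motion is random (Deligiannidis et al. 2021; Barboni et al. 2026). We know of no scaling limit or variance formula for Hamiltonian zigzag at any finite refreshment rate.

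We find that a single equation describes the whole family. Take a Gaussian target of mean-field type, in the sense of Section 2.2, with unit conditional variances. A principal component $q$ with large standard deviation $\sigma$ then behaves as

$$
2\ddot q+\zeta(\gamma)\,\dot q+\frac{q}{\sigma^2}=\sqrt{2\zeta(\gamma)}\,\dot B,\qquad \zeta(\gamma)=\mathbb E[Z\tanh(\gamma Z)]. \tag{1}
$$

Here $\gamma$ is the refreshment rate, $B$ is a Brownian motion and $Z$ is standard normal. Hamiltonian zigzag has no friction, and moves like ordinary HMC with mass two. Markovian zigzag has the largest friction in the family, $\sqrt{2/\pi}$.

Our proofs follow the corrector method of homogenization theory (Kipnis and Varadhan 1986; Pavliotis and Stuart 2008). That method normally relies on ergodicity of the fast motion, and no such result is available for deterministic Hamiltonian zigzag. We avoid the need for one by finding the correctors in closed form.

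## 2 Mass of Hamiltonian zigzag

### 2.1 Zigzag dynamics with adjustable memory

Let the target on $\mathbb R^d$ have density proportional to $e^{-U(x)}$, and let the momenta $p_i$ be independent with density $\frac12e^{-|p_i|}$. Write $v_i=\operatorname{sign}(p_i)$ and $r_i=|p_i|$. Hamiltonian zigzag solves

$$
\dot x=v,\qquad \dot p=-\nabla U(x). \tag{2}
$$

We assume throughout that $U$ is $C^2$ and that the sets $\{\partial_iU=0\}$ consist of differentiable manifolds of dimension at most $d-1$. This holds for all Gaussians. By Theorem 2.1 of Nishimura et al. (2025), equation (2) then defines a unique flow away from a null set. The flow is time-reversible and preserves the joint law of $(x,p)$. *Zigzag HMC* alternates this flow with a fresh draw of the whole momentum.

To shorten the memory, we redraw each $r_i$ from $\mathrm{Exp}(1)$ at the times of an independent Poisson clock of rate $\gamma$, keeping $v_i$. This is a Poisson version of the periodic refreshment used by Nishimura et al. (2025). If $\Pi_i$ denotes averaging over $r_i$, the generator is

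$$
\mathcal L=\sum_i\big(v_i\partial_{x_i}-\partial_iU\,\partial_{p_i}\big)+\gamma\sum_i(\Pi_i-1).
$$

The value $\gamma=0$ gives Hamiltonian zigzag. By $\gamma=\infty$ we mean Markovian zigzag, in which $v_i$ switches at rate $(v_i\partial_iU)^+$.

All processes start at stationarity. We write $\|\cdot\|$ for the $L^2$ norm of a random quantity and $|\cdot|$ for the Euclidean norm.

### 2.2 Hamiltonian zigzag as an oscillator of mass two

Let the target be $\mathcal N(0,\Phi^{-1})$ and let $\gamma=0$. Define

$$
s_i^2=1/\Phi_{ii},\qquad R_{ij}=\Phi_{ij}/\Phi_{ii}\ \ (j\ne i),\qquad R_{ii}=0,\qquad y=x+Rx .
$$

In the regression of $x_i$ on the other coordinates, $-R_{ij}$ are the coefficients, $y_i$ is the residual and $s_i^2$ is its variance. Put

$$
s=\max_is_i,\qquad \eta^2=\max_i\sum_jR_{ij}^2 .
$$

We say that the target is of *mean-field type* when $\eta$ is small. This allows arbitrarily strong correlation. The compound symmetric target, with unit variances and common correlation $\rho\in[0,1)$, has $\eta^2\le1/(d-1)$. A conditional autoregression on a graph of minimum degree $n$, with coefficients at most $1/\deg(i)$ in magnitude, has $\eta^2\le1/n$.

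Fix a unit vector $u$ with $\Phi u=\sigma^{-2}u$, and set

$$
X=u\cdot x/\sigma,\qquad P=u\cdot p .
$$

Equation (2) gives $\sigma\dot P=-X$ and $\sigma\dot X=u\cdot v$. To close the system, we must express $u\cdot v$ through $P$. The best linear predictor is $P/2$, since $\mathbb E[v_ip_i]=1$ and $\mathbb E[p_i^2]=2$. It explains only half the variance of $u\cdot v$, however, so we need the other half to average out in time.

This follows from an exact identity. Let

$$
G_i=r_iy_i+\frac{y_i^3}{3s_i^2}-2y_i,\qquad \xi_i=\frac{\partial G_i}{\partial y_i}=r_i+\frac{y_i^2}{s_i^2}-2 .
$$

Since $\dot r_i=-v_iy_i/s_i^2$ and $\dot y_i=v_i+(Rv)_i$, we have

$$
\dot G_i=-\frac{v_iy_i^2}{s_i^2}+\xi_i\{v_i+(Rv)_i\}=p_i-2v_i+\xi_i\,(Rv)_i . \tag{3}
$$

Thus $p-2v$ is a time derivative up to the last term, which is small when $\eta$ is.

**Theorem 2.1.** *For every Gaussian target with $\eta\le1$, every principal direction $u$ and every $t\ge0$, Hamiltonian zigzag satisfies*

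$$
\Big\|X(\sigma t)-X(0)\cos\frac t{\sqrt2}-\frac{P(0)}{\sqrt2}\sin\frac t{\sqrt2}\Big\|\le\varepsilon(t):=(2+t)\frac s\sigma+2t\eta .
$$

The bound involves neither the dimension nor a gap between eigenvalues. It applies to all long principal directions at once.

**Corollary 2.2.** *Under zigzag HMC with integration time $\sigma t$, the lag-$n$ autocorrelation of $X$ is within $n\,\varepsilon(t)$ of $\cos^n(t/\sqrt2)$.*

The integration time that decorrelates a long direction is therefore $\pi\sigma/\sqrt2$, whereas it is $\pi\sigma/2$ under standard Gaussian momentum.

Some condition like small $\eta$ is needed. At $t=\pi/\sqrt2$, a vanishing error forces $P/\sqrt2$ to be asymptotically normal, which is impossible in bounded dimension. The proofs are in Supplement Section S1.

### 2.3 Newton's law under hierarchical models

The constant two in $\xi_i$ is the sum of $\mathbb E[r_i]=1$ and $\mathbb E[y_i\partial_iU]=1$. The second equality is an integration by parts, which suggests that the mass does not depend on Gaussianity.

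To confirm this, consider the model $x_i=\theta+z_i$ for $i=1,\dots,d$, with potential

$$
U(\theta,x)=V(\theta)+\sum_{i=1}^dW(x_i-\theta).
$$

Run Hamiltonian zigzag on all $d+1$ coordinates. Let $p_0$ be the momentum of $\theta$, and put $P=d^{-1/2}\sum_{i=0}^dp_i$.

**Theorem 2.3.** *Suppose that $V'$ and $W'$ are Lipschitz and that $z_i$ has mean zero and a finite sixth moment. Let $q$ solve*

$$
2\ddot q=-V'(q),\qquad q(0)=\theta(0),\qquad 2\dot q(0)=P(0).
$$

*Then $\|\theta(\sqrt d\,t)-q(t)\|\le Ce^{Ct}/\sqrt d$, where $C$ depends only on $V$ and $W$.*

The residual density may be skewed or multimodal, and it leaves no trace in the limit. The proof is in Supplement Section S2.

## 3 Friction between Hamiltonian and Markovian zigzags

### 3.1 Exact effect of refreshment in one dimension

We first solve the univariate problem, writing $y$ for the position. Suppose that $U$ is even and increasing on $(0,\infty)$. Between refreshments, the particle shuttles across $[-a,a]$, where the amplitude $a\ge|y|$ solves $U(a)=U(y)+r$. After a change of basis in $r$, the Poisson equation separates into one transport problem for each amplitude, and each problem is solved by exponentials.

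For an observable $f$ of mean zero, define

$$
m(y)=e^{U(y)}\int_y^\infty f(z)e^{-U(z)}\,dz ,
$$

and let $m_{\rm e}$ and $m_{\rm o}$ be the even and odd parts of $m$. They come from the odd and even parts of $f$, respectively.

**Theorem 3.1.** *Let $U$ be even, with $U'>0$ on $(0,\infty)$ and $\liminf_{y\to\infty}U'(y)>0$. Let $f$ be continuous with mean zero, and let $f$ and $U'$ have polynomial growth. For every $0<\gamma<\infty$,*

$$
\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(y(t))\,dt
=2\,\mathbb E\Big[U'(y)\big\{m_{\rm e}(y)^2\tanh(\gamma y)+m_{\rm o}(y)^2\coth(\gamma y)\big\}\Big]. \tag{4}
$$

Letting $\gamma\to\infty$ recovers the formula $2\mathbb E[|U'|m^2]$ of Bierkens and Duncan (2017). For nonzero odd $f$, the variance increases strictly with $\gamma$, so every finite rate beats Markovian zigzag. For nonzero even $f$, it decreases strictly, so Markovian zigzag beats every finite rate. No ordering of Peskun type therefore holds along this family, in contrast to the ordering of Markovian zigzags by their switching rates (Andrieu and Livingstone 2021). The proof is in Supplement Section S3.

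For the standard normal target and $f(y)=y$, we have $m=1$ and (4) equals $2\zeta(\gamma)$. The function $\zeta$ is increasing and concave, with $\zeta'(0)=1$ and $\zeta(\infty)=\sqrt{2/\pi}$. In particular, it is comparable to $\min(\gamma,1)$.

### 3.2 Two zigzags as the two ends of Langevin dynamics

We return to the Gaussian targets of Section 2.2, now with $\Phi_{ii}=1$, so that $y=\Phi x$. Let $h$ solve the univariate Poisson equation $\mathcal Lh=-y$ for the standard normal target. In $d$ dimensions,

$$
\mathcal L\sum_iu_ih(y_i,p_i)=-\frac X\sigma+\sum_iu_i\,\partial_yh(y_i,p_i)\,(Rv)_i .
$$

The factor $\partial_yh$ turns out to have mean $\zeta(\gamma)$, and $Ru\approx-u$ when $\sigma$ is large. If the factor may be replaced by its mean, the last sum becomes $-\zeta(\gamma)\,u\cdot v$. This is the friction force in (1). The next theorem makes the argument rigorous.

**Theorem 3.2.** *Consider a sequence of Gaussian targets with $\Phi_{ii}=1$ and with the largest eigenvalue of $\Phi$ bounded by a constant $K$. For each, choose a principal direction $u$ and a rate $\gamma\in[0,\infty]$, and write $\zeta=\zeta(\gamma)$. Suppose that $\eta\to0$ and $\sigma\to\infty$. The following limits hold in the sense of finite-dimensional distributions.*

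*(a) If $\zeta\sigma\to\lambda\in[0,\infty)$, then $(X,P)(\sigma t)$ converges to the solution of*

$$
dX=\tfrac12P\,dt,\qquad dP=-X\,dt-\tfrac\lambda2P\,dt+\sqrt{2\lambda}\,dB,
$$

*started from $\mathcal N(0,1)\otimes\mathcal N(0,2)$.*

*(b) If $\zeta\sigma\to\infty$ and $\eta^2\zeta\sigma\to0$, then $X(\zeta\sigma^2t)$ converges to the stationary solution of*

$$
dX=-X\,dt+\sqrt2\,dB .
$$

*For Markovian zigzag, the condition $\eta^2\zeta\sigma\to0$ can be weakened to $\eta^2\log\sigma\to0$.*

The proof is in Supplement Section S4.

Consider the compound symmetric target with fixed $\rho>0$, rescaled so that $s=1$. It has $\eta^2\sigma=O(d^{-1/2})$, so the growth condition in (b) holds for every choice of rates. Its principal component moves on the time scale $\sigma$ as long as $\gamma=O(1/\sigma)$. At larger rates it diffuses on the time scale $\zeta(\gamma)\sigma^2$, which saturates at $\sqrt{2/\pi}\,\sigma^2$. A fixed positive refreshment rate thus improves on Markovian zigzag by only a constant factor.

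## 4 Numerical comparison: limit theory meets published benchmarks

We compare the limits with the experiments on untruncated compound symmetric targets in Tables S5 and S6 of Nishimura et al. (2025). We ran no new simulations. As is usual with scaling limits, we compute the effective sample size (ESS) of the limiting process, and we do not claim to have proved that the ESS itself converges.

With integration time $\sigma t$, the limit in Corollary 2.2 is an autoregression with coefficient $\cos(t/\sqrt2)$. Its ESS per unit of trajectory time is

$$
\frac{\tan^2(t/\sqrt8)}{\sigma t}. \tag{5}
$$

Moving from $t=\sqrt2$ to $t=2$ should therefore multiply the efficiency by $1.73$. A particle of mass one would give $2.35$. At $\rho=0.99$, the reported ESS per minute along the principal component rises from 410 to 710 for $d=256$, and from 15 to 26 for $d=1{,}024$. Both ratios are $1.73$. The six randomly rotated targets give ratios from $1.68$ to $1.80$.

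By Theorem 3.2(b), the limiting ESS of Markovian zigzag per unit of trajectory time is $s/(\sqrt{8/\pi}\,\sigma^2)$. Here $\sigma^2/s^2=\{1+(d-2)\rho\}/(1-\rho)$. Dividing (5) by this ESS gives the predictions in Table 1.

**Table 1.** Gain of zigzag HMC over Markovian zigzag along the principal component. Predictions are per unit of trajectory time for the unrotated target. Reported values are per unit of computing time for rotated targets, on which performance was found to be nearly the same.

| $\rho$ | $d$ | Predicted, $t=\sqrt2$ | Reported | Predicted, $t=2$ | Reported |
|---|---|---|---|---|---|
| 0.9 | 256 | 16 | 43 | 28 | 77 |
| 0.9 | 1,024 | 32 | 100 | 56 | 180 |
| 0.99 | 256 | 54 | 140 | 93 | 250 |
| 0.99 | 1,024 | 107 | 310 | 185 | 570 |

The two kinds of entry should differ by the relative cost of simulating the two zigzags. All eight quotients lie between 2.6 and 3.2. For comparison, the same authors report a cost ratio of 3 to 5 per event for another implementation.

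## 5 Discussion

Along the long directions of a mean-field target, Hamiltonian zigzag relates to Markovian zigzag as Newtonian dynamics relates to overdamped Langevin dynamics. The explicit constants give two tuning rules. The integration time $\pi\sigma/\sqrt2$ decorrelates a direction of standard deviation $\sigma$, and the refreshment rate $\gamma\approx\sqrt8/\sigma$ damps it critically.

The mass has a familiar physical analogue. Each coordinate has the kinetic energy $|p_i|$ of a massless particle, and confined massless particles give inertia to their container, as light does to a box. The function $G_i$ resembles a center of energy. A related system of massless particles, with a piecewise linear potential, has an exact relativistic symmetry (Donahue and Dubovsky 2020). Identity (3) needs no such symmetry.

Several cases remain open. Our results assume stationarity and do not cover truncated targets. The formula for $\zeta$ is specific to Poisson refreshment. We expect the growth conditions in Theorem 3.2(b) to be stronger than necessary, and the aligned case in fixed dimension is not settled here. Finally, a lag-one autoregression with coefficient near one has $\eta^2\approx1/2$. Identity (3) still holds for it, but the last term is no longer small, and we do not know whether the mass is again two.

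# Supplement

## S1 Proof of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* Put $g=u\cdot G$ and $E_0=\sum_iu_i\xi_i(Rv)_i$. We first bound these two quantities.

The variables $z_i=y_i/s_i$ are standard normal with correlations $\omega_{ij}=s_is_j\Phi_{ij}$. For $i\ne j$ we have $\omega_{ij}^2=R_{ij}R_{ji}$. Hence, for any vector $w$,

$$
\sum_{i\ne j}|w_iw_j|\,\omega_{ij}^2\le\sum_{i,j}w_i^2R_{ij}^2\le\eta^2|w|^2 .
$$

The matrices $(\omega_{ij}^2)$ and $(\omega_{ij}^3)$ therefore have operator norm at most $1+\eta^2\le2$. Now write

$$
\xi_i=(r_i-1)+(z_i^2-1),\qquad G_i/s_i=(r_i-1)z_i+\tfrac13(z_i^3-3z_i).
$$

These two vectors are centered. Their covariance matrices are $I+2(\omega_{ij}^2)$ and $I+\frac23(\omega_{ij}^3)$. Since $v$ is uniform and independent of $(x,r)$,

$$
\|E_0\|^2=\sum_j\Big\|\sum_iu_iR_{ij}\xi_i\Big\|^2\le5\eta^2,\qquad\|g\|^2\le\tfrac73s^2 . \tag{S1}
$$

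Let $Y=X+g/(2\sigma)+\mathrm iP/\sqrt2$. This function is locally Lipschitz in $(x,p)$, so it is absolutely continuous along trajectories. By (3) and $\sigma\dot P=-X$,

$$
\sigma\dot Y=-\frac{\mathrm i}{\sqrt2}Y+\frac{E_0}2+\frac{\mathrm i\,g}{2\sqrt2\,\sigma}
$$

at almost every time. Variation of constants and stationarity give

$$
\big\|Y(\sigma t)-e^{-\mathrm it/\sqrt2}\,Y(0)\big\|\le t\Big(\frac{\|E_0\|}2+\frac{\|g\|}{2\sqrt2\,\sigma}\Big).
$$

Removing $g/(2\sigma)$ at both ends costs at most $\|g\|/\sigma$. Taking real parts and using (S1) proves the bound. ∎

*Proof of Corollary 2.2.* Let $X_n$ be the value of $X$ after $n$ iterations. The momentum drawn for the next iteration is centered and independent of $X_0$. Theorem 2.1 and the Cauchy–Schwarz inequality give

$$
\big|\mathbb E[X_0X_{n+1}]-\cos(t/\sqrt2)\,\mathbb E[X_0X_n]\big|\le\varepsilon(t).
$$

The claim follows by induction. ∎

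## S2 Proof of Theorem 2.3

A bar denotes an average over $i=1,\dots,d$. Put $y_i=x_i-\bar x=z_i-\bar z$ and

$$
G_i=r_iy_i+\int_0^{y_i}zW'(z)\,dz,\qquad\xi_i=r_i+y_iW'(y_i)-2 .
$$

Since $\dot r_i=-v_iW'(z_i)$ and $\dot y_i=v_i-\bar v$,

$$
\frac{d\bar G}{dt}=\bar p-2\bar v-\bar\xi\,\bar v+\frac1d\sum_iv_iy_i\{W'(y_i)-W'(z_i)\}. \tag{S2}
$$

Replacing $y_i$ by $z_i$ changes $G_i$ and $\xi_i$ by at most $C|\bar z|(1+z_i^2+\bar z^2)$. The $L^6$ norm of $\bar z$ is $O(d^{-1/2})$, so by Hölder's inequality this change is $O(d^{-1/2})$ in $L^2$. After the replacement, $\bar G$ and $\bar\xi$ are averages of i.i.d. square-integrable variables. Integration by parts gives $\mathbb E[z_iW'(z_i)]=1$. Thus $\|\bar\xi\|$ and $\|\bar G-\mathbb E\bar G\|$ are $O(d^{-1/2})$.

The signs $v_i$ are independent of each other and of $(z,r)$. It follows that $\|\bar\xi\bar v\|=O(1/d)$, and that the last term of (S2) has squared norm at most

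$$
Cd^{-2}\sum_i\mathbb E[y_i^2\bar z^2]=O(d^{-2}).
$$

Integrate (S2) over $[0,\sqrt d\,t]$. Note that $\bar v$ is the derivative of $\theta+\bar z$ and that $\sqrt d\,\bar p=P-p_0/\sqrt d$. We obtain

$$
2\{\theta(\sqrt d\,t)-\theta(0)\}=\int_0^tP(\sqrt d\,\tau)\,d\tau+\delta(t),\qquad\|\delta(t)\|\le\frac{C(1+t)}{\sqrt d}.
$$

The forces from $W$ cancel in the total momentum, so

$$
P(\sqrt d\,t)=P(0)-\int_0^tV'\big(\theta(\sqrt d\,\tau)\big)\,d\tau .
$$

The pair $(q,2\dot q)$ solves the same two equations with $\delta=0$. Since $V'$ is Lipschitz, Grönwall's inequality completes the proof. ∎

## S3 Proof of Theorem 3.1

For a function $\varphi$ of $r\sim\mathrm{Exp}(1)$, define

$$
J\varphi(r)=\int_0^r\varphi(r')\,dr'-\varphi(r).
$$

This operator is familiar from survival analysis (Efron and Johnstone 1990). It satisfies

$$
\mathbb E[J\varphi]=0,\qquad\|J\varphi\|=\|\varphi\|,\qquad\|J\varphi\|_{L^4}\le5\|\varphi\|_{L^4}. \tag{S3}
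$$

Indeed, let $\Psi=\int_0^r\varphi$. Integration by parts gives $\mathbb E\Psi^j=j\,\mathbb E[\Psi^{j-1}\varphi]$. The cases $j=1,2,4$ yield the three claims, the last by Hölder's inequality.

For $a\ge|y|$, define

$$
c(a,y,v)=e^{\gamma vy}\Big\{\frac{v\,m_{\rm e}(a)}{\cosh\gamma a}+\frac{m_{\rm o}(a)}{\sinh\gamma a}\Big\},
\qquad
n(y)=m_{\rm e}(y)\tanh\gamma y+m_{\rm o}(y)\coth\gamma y .
$$

Our assumptions make $m$ a $C^1$ function of polynomial growth, with $m'-U'm=-f$. Since $m_{\rm o}(0)=0$, the functions $c$ and $n$ are continuous and of polynomial growth. The identity $e^{\gamma vy}=\cosh\gamma y+v\sinh\gamma y$ gives

$$
c(|y|,y,v)=v\,m(y)+n(y). \tag{S4}
$$

Regard $c$ as a function of $r$ through $U(a)=U(y)+r$, and set

$$
k=Jc=\int_{|y|}^ac(z,y,v)U'(z)\,dz-c(a,y,v),
\qquad
h=\int_0^yU'(z)n(z)\,dz+v\,m(y)+k .
$$

Then $h$ is square-integrable. We claim that $\mathcal Lh=-f$.

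At a velocity switch we have $a=|y|$, so (S4) gives $vm+k=-n(y)$. This does not depend on $v$, and hence $h$ is continuous along the flow. Between switches and refreshments, $a$ is constant and $v\,\partial_yc=\gamma c$. Using (S4) again,

$$
\dot h=vU'n+m'+\gamma k-vU'\,(vm+n)=-f+\gamma k .
$$

By (S3), refreshment contributes $\gamma(\Pi k-k)=-\gamma k$. This proves the claim.

Consequently $\int_0^Tf\,dt=h|_{t=0}-h|_{t=T}+M_T$, where $M$ is the compensated sum of the jumps of $k$ at refreshments. By (S3),

$$
\mathbb EM_T^2=2\gamma T\,\mathbb Ek^2=2\gamma T\,\mathbb Ec^2 .
$$

The limit in (4) therefore exists and equals $2\gamma\,\mathbb Ec^2$.

It remains to evaluate this expectation. Normalize $U$ so that $e^{-U}$ is a probability density. Then $(y,a)$ has density $U'(a)e^{-U(a)}$ on $\{|y|<a\}$, independently of $v$. We have $\gamma\int_{-a}^ae^{2\gamma vy}dy=\sinh2\gamma a$, and the cross term in $c^2$ then cancels on averaging over $v$. Hence

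$$
\gamma\,\mathbb Ec^2=2\int_0^\infty U'(a)e^{-U(a)}\big\{m_{\rm e}(a)^2\tanh\gamma a+m_{\rm o}(a)^2\coth\gamma a\big\}\,da .
$$

The integrand is even in $a$, which gives (4). ∎

## S4 Proof of Theorem 3.2

Here $R=\Phi-I$ is symmetric, $y\sim\mathcal N(0,\Phi)$ and $u\cdot y=X/\sigma$. The symbol $\lesssim$ hides constants depending on $K$, and $\lesssim_N$ allows further dependence on a truncation level $N$. From $Ru=(\sigma^{-2}-1)u$ and $|(Ru)_i|\le\eta$, we get

$$
\sum_iu_i^4\le\max_iu_i^2\lesssim\eta^2 . \tag{S5}
$$

We use Dynkin's formula for functions that are continuous along the flow, piecewise $C^1$, and of polynomial growth together with their derivatives.

In both parts, the rescaled process $Y$ will satisfy an equation

$$
Y(t)=Y(0)+\int_0^tAY(\tau)\,d\tau+\widetilde M(t)+\delta(t), \tag{S6}
$$

where $A$ is a fixed matrix, $\widetilde M$ is a martingale, and $\|\delta(t)\|\to0$ locally uniformly in $t$. We then verify two conditions: the predictable quadratic variation of $\widetilde M$ converges to a multiple of $t$, and the expected sum of the fourth powers of its jumps tends to zero.

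Under these conditions $\widetilde M$ converges to a Brownian motion (Ethier and Kurtz 1986, Theorem 7.1.4). The conditions persist after conditioning on initial events whose probabilities are bounded below, so the limit is independent of the initial state. Variation of constants in (S6) then gives convergence of the finite-dimensional distributions.

*Proof of part (a).* The assumptions imply $\gamma\to0$ and $\gamma\sigma\to\lambda$. With $g$ and $E_0$ as in Section S1,

$$
\mathcal Lg=P-2u\cdot v+E_0-\gamma\sum_iu_i(r_i-1)y_i .
$$

The last sum has norm one, and the martingale part of $g$ has variance $2\gamma T$ at time $T$. Integrate up to $\sigma t$ and divide by $\sigma$. By (S1),

$$
\Big\|2\{X(\sigma t)-X(0)\}-\int_0^tP(\sigma\tau)\,d\tau\Big\|\lesssim\frac1\sigma+t(\eta+\gamma)+\sqrt{\gamma t/\sigma}\to0 . \tag{S7}
$$

Next, $\mathcal LP=-X/\sigma+\gamma(u\cdot v-P)$. For a martingale $M$, this gives

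$$
P(\sigma t)-P(0)=-\int_0^t(X+\gamma\sigma P)(\sigma\tau)\,d\tau+\gamma\sigma\{X(\sigma t)-X(0)\}+M_{\sigma t}.
$$

Substituting (S7) yields (S6) with the stated drift. By (S5),

$$
\langle M\rangle_{\sigma t}=\gamma\int_0^{\sigma t}\sum_iu_i^2\{1+(r_i-1)^2\}\,d\tau\to2\lambda t\quad\text{in }L^2 .
$$

The fourth powers of the jumps have expected sum $O(\gamma\sigma t\eta^2)$. Finally, $P(0)$ is independent of $X(0)$ and converges to $\mathcal N(0,2)$ by (S5). ∎

*Proof of part (b).* We use Lemmas S4.1–S4.3 below. For finite $\gamma$, let $k$ be the function of Section S3 for the standard normal target and $f(y)=y$. For $\gamma=\infty$, put $k=0$ and read $\tanh\gamma y$ as $\operatorname{sign}y$. In either case,

$$
h=\int_0^yz\tanh(\gamma z)\,dz+v+k
$$

solves the univariate equation $\mathcal Lh=-y$. For $\gamma=\infty$, this follows from $\mathcal Lv=-y-v|y|$.

The first term of $h$ loses smoothness as $\gamma$ grows, so we truncate it. Fix $N\ge1$ and put

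$$
\beta=\min(\gamma,N),\qquad b(y)=y\tanh\beta y-\zeta(\beta),
\qquad
H=\sum_iu_i\Big\{\int_0^{y_i}b(z)\,dz+v_i+k(y_i,p_i)\Big\}.
$$

Since $\dot y_i=v_i+(Rv)_i$, we have

$$
\mathcal LH=-X/\sigma-\zeta(\beta)\,u\cdot v+E_1+E_2+E_3, \tag{S8}
$$

where

$$
\begin{aligned}
E_1&=\sum_iu_iv_iy_i(\tanh\beta y_i-\tanh\gamma y_i),\\
E_2&=\sum_iu_i\,\partial_yk(y_i,p_i)\,(Rv)_i,\\
E_3&=\sum_iu_i\,b(y_i)\,(Rv)_i .
\end{aligned}
$$

Let $M$ be the martingale part of $H$. It does not depend on $N$. Integrating (S8) up to $T=\zeta\sigma^2t$ gives

$$
\frac{\zeta(\beta)}\zeta\{X(T)-X(0)\}=-\int_0^tX(\zeta\sigma^2\tau)\,d\tau+\frac{M_T}{\zeta\sigma}+\frac{H(0)-H(T)+\int_0^T(E_1+E_2+E_3)}{\zeta\sigma}. \tag{S9}
$$

We record some standard Gaussian inequalities. The Poincaré inequality and its $L^4$ version (Pisier 1986) state that

$$
\|F-\mathbb EF\|_{L^j}\lesssim\|\nabla_yF\|_{L^j},\qquad j=2,4 . \tag{S10}
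$$

For functions $\varphi,\psi$ that are centered under $\mathcal N(0,1)$,

$$
|\mathbb E\varphi(y_i)\psi(y_j)|\le|\Phi_{ij}|\,\|\varphi\|\|\psi\|,
\qquad
\Big\|\sum_i\alpha_i\varphi(y_i)\Big\|^2\le K|\alpha|^2\|\varphi\|^2 . \tag{S11}
$$

Both follow by Hermite expansion. The second uses Schur's bound, by which the entrywise powers of $\Phi$ have operator norm at most $K$.

*The error terms.* The variables $v_i+k(y_i,p_i)$ are orthogonal, with squared norm $1+\zeta/\gamma\le2$. The function $\int_0^yb$ is odd and bounded by $y^2+|y|$. Thus $\|H\|\lesssim1$ by (S11), which is negligible against $\zeta\sigma$.

The term $E_1$ vanishes unless $\gamma>N$. In that case $\zeta\ge\zeta(1)$. The function $\Delta(y)=\tanh Ny-\tanh\gamma y$ satisfies $|\Delta|\le2e^{-2N|y|}$, and $\|\Delta'\|^2\lesssim\gamma$ when $\gamma$ is finite. Lemma S4.1 with $w_i=u_i\Delta(y_i)$ gives

$$
\Big\|\int_0^TE_1\Big\|^2\lesssim\frac{1+T}N .
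$$

The bound on $\Delta$ also gives $|1-\zeta(\beta)/\zeta|\lesssim N^{-2}$.

The term $E_2$ vanishes if $\gamma=\infty$. Otherwise its $i$th summand is annihilated by $\Pi_i$. Moreover, $(Rv)_i$ is independent of $(y_i,p_i)$ and has norm at most $\eta$. Lemmas S4.1 and S4.2 give

$$
\Big\|\int_0^TE_2\Big\|^2\le16T\zeta\eta^2=16t\,\eta^2(\zeta\sigma)^2 .
$$

By Lemma S4.3, $\|\int_0^TE_3\|=o(\zeta\sigma)$ for fixed $N$, under either growth condition of the theorem.

Thus (S9) has the form (S6), with $A=-1$ and $\widetilde M(t)=M_T/(\zeta\sigma)$. On bounded time intervals, $\limsup\sup_t\|\delta(t)\|=O(N^{-1/2})$. Since $\delta$ does not depend on $N$, it tends to zero.

*The martingale.* For finite $\gamma$, put $Q(y,v)=\gamma\Pi k^2$. Then

$$
\langle M\rangle_T=\int_0^T\sum_iu_i^2\big\{2Q+\gamma(k^2-\Pi k^2)\big\}(y_i,p_i)\,d\tau .
$$

For $\gamma=\infty$, the same formula holds with $Q=2(vy)^+$ and no second term. In both cases $\mathbb EQ=\zeta$ and $\|Q\|\lesssim\zeta$, by Lemma S4.2.

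Write $Q=Q_0(y)+vQ_1(y)$. We apply (S11) to $Q_0-\zeta$ and use orthogonality for the terms $v_iQ_1(y_i)$. With (S5), this gives

$$
\Big\|\sum_iu_i^2Q(y_i,v_i)-\zeta\Big\|\lesssim\zeta\eta .
$$

By Lemmas S4.1 and S4.2, the integral of the second term has squared norm at most $4T\gamma\,\mathbb Ek^4\sum_iu_i^4\lesssim T\zeta\eta^2$. Since $T\zeta=t(\zeta\sigma)^2$, we conclude that $\langle\widetilde M\rangle_t\to2t$ in $L^2$.

The fourth powers of the jumps of $M$ likewise have expected sum $O(T\zeta\eta^2)$, which is $o((\zeta\sigma)^4)$. This completes the proof. ∎

The first lemma bounds time integrals without any mixing assumption. It uses the forward–backward martingale idea of Lyons and Zheng (1988).

**Lemma S4.1.** *(i) If $0<\gamma<\infty$ and $\Pi_iF_i=0$ for each $i$, then*

$$
\Big\|\int_0^T\sum_iF_i\Big\|^2\le\frac{4T}\gamma\sum_i\|F_i\|^2 .
$$

*(ii) Let $w_i$ be functions of $y$, and put $I_T=\int_0^T\sum_iv_iy_iw_i$. If $\gamma=\infty$, then $\|I_T\|^2\le2T\sum_i\mathbb E[|y_i|w_i^2]$. If $0<\gamma<\infty$, and the $w_i$ are $C^1$ with gradients of polynomial growth, then*

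$$
\|I_T\|^2\lesssim(1+T)\sum_i\Big\{\|(1+|y_i|)w_i\|^2+\frac{\|\nabla w_i\|^2}{\gamma+\gamma^2}\Big\}.
$$

*Proof.* The law of the stationary path on $[0,T]$ is invariant under reversing time and negating momentum. For finite $\gamma$, this holds because the flow and the refreshments are reversible in that sense. For $\gamma=\infty$, consider a path whose switches occur in coordinates $i_\ell$ at times $t_\ell$, each while that coordinate moves uphill. Its density is proportional to

$$
\exp\Big\{-\tfrac12U(x(0))-\tfrac12U(x(T))-\tfrac12\int_0^T\sum_i|y_i|\,dt\Big\}\prod_\ell|y_{i_\ell}(t_\ell)| .
$$

Both this expression and the uphill condition are invariant under reversal.

(i) Let $S$ be the sum, over all $i$, of the values of $F_i$ just before the refreshments of $r_i$. Then $S-\gamma\int_0^T\sum_iF_i$ is the terminal value of a martingale, with variance $\gamma T\sum_i\|F_i\|^2$. By reversal, $S$ has the same law as the sum of the values $F_i(x,-p)$ just after the refreshments. Since $\Pi_iF_i=0$, that sum is also a martingale, with the same variance. The triangle inequality gives the claim.

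(ii) For $\gamma=\infty$, let $S$ be the sum, over all $i$, of the values of $w_i$ at the switches of $v_i$. Then $S-\int_0^T\sum_i(v_iy_i)^+w_i$ is centered, with variance $\frac T2\sum_i\mathbb E[|y_i|w_i^2]$. By reversal, the same holds with $-v_i$ in place of $v_i$. The difference of the two expressions is $I_T$.

For finite $\gamma$, put $\psi(r)=\{(1+\gamma)e^{-\gamma r}-1\}/\gamma$. It satisfies

$$
\mathbb E\psi=0,\qquad\|\psi\|^2=\frac1{1+2\gamma},\qquad\psi'=-1-\gamma\psi .
$$

For $F=\sum_i\psi(r_i)w_i$, the relation $\dot r_i=-v_iy_i$ gives

$$
\mathcal LF=\sum_iv_iy_iw_i+\sum_i\psi(r_i)\big\{\gamma(v_iy_i-1)w_i+v\cdot\Phi\nabla w_i\big\}.
$$

We have $\|F\|^2\le\sum_i\|w_i\|^2$, and the martingale part of $F$ has variance at most $T\sum_i\|w_i\|^2$. Part (i) applies to the second sum, in which $\|v\cdot\Phi\nabla w_i\|\le K\|\nabla w_i\|$. Dynkin's formula now gives the bound. ∎

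**Lemma S4.2.** *For $0<\gamma<\infty$,*

$$
\gamma\,\mathbb Ek^2=\zeta,\qquad\|\partial_yk\|^2\le4\gamma\zeta,\qquad\gamma\,\mathbb Ek^4\lesssim\zeta,\qquad\gamma\Pi k^2\lesssim\zeta(1+|y|).
$$

*Proof.* Here $k=Jc$, with $c=ve^{\gamma vy}/\cosh\gamma a$ and $a=(y^2+2r)^{1/2}$. The first identity was computed in Section S3. At fixed $r$,

$$
|\partial_yc|=\gamma\,\big|v-(y/a)\tanh\gamma a\big|\,|c|\le2\gamma|c|,
\qquad
|c|\le2e^{-\gamma(a-|y|)}\le2 .
$$

Since $\partial_yk=J\partial_yc$, the second and third claims follow from (S3). Given $y$, the density of $a$ is at most $a$ on $(|y|,\infty)$. Hence

$$
\Pi k^2=\Pi c^2\le\min\{4,\ 2|y|/\gamma+1/\gamma^2\},
$$

which gives the last claim. ∎

**Lemma S4.3.** *For $0<\gamma\le\infty$,*

$$
\Big\|\int_0^TE_3\Big\|\lesssim_N\eta\sqrt{\zeta(1+T)}+\zeta\eta^2T .
$$

*For $\gamma=\infty$, we also have $\|\int_0^TE_3\|^2\lesssim\eta^2T\log(2+T)$.*

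The term $E_3$ has norm of order $\zeta\eta$. The idea is to subtract a time derivative and a term covered by Lemma S4.1, leaving a remainder of order $\zeta\eta^2$.

*Proof.* The function $z\tanh z$ is smooth and even, with bounded derivatives of every positive order. Also $\beta\lesssim_N\zeta$. Therefore $b$, $b'$, $b''$, $b'/y$ and $(b'/y)'$ are all bounded in magnitude by $C_N\zeta(1+y^2)$.

Let $\chi(y)=y-y^3/3$. The functions $b,b',\chi,\chi'$ are all centered under $\mathcal N(0,1)$. Abbreviate $b_i=b(y_i)$, and similarly for the others. Define

$$
e_j=\sum_iR_{ji}u_ib_i,\qquad f_j=\sum_iR_{ji}\chi_i,\qquad\Gamma=\sum_je_j\chi_j,
\qquad
D_j=\frac{\partial\Gamma}{\partial y_j}=e_j\chi'_j+u_jb'_jf_j .
$$

Then $E_3=v\cdot e$ and $\dot\Gamma=D\cdot(v+Rv)$. Moreover, $e_j-D_j=y_jw_j$, where $w_j=y_je_j-u_jf_jb'_j/y_j$. Hence

$$
E_3=\dot\Gamma+\sum_jv_jy_jw_j-v\cdot RD . \tag{S12}
$$

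Put $\alpha_j^2=\sum_iR_{ji}^2u_i^2$, so that $\sum_j\alpha_j^2\le\eta^2$. Minkowski's inequality and (S10) give

$$
\|e_j\|_{L^4}+\|\nabla e_j\|_{L^4}\lesssim_N\zeta\alpha_j,\qquad\|f_j\|_{L^4}+\|\nabla f_j\|_{L^4}\lesssim\eta .
$$

By Hölder's inequality,

$$
\sum_j\big\{\|D_j\|^2+\|(1+|y_j|)w_j\|^2+\|\nabla w_j\|^2\big\}\lesssim_N\zeta^2\eta^2 .
$$

Apply (S10) to $\Gamma$ and Lemma S4.1(ii) to the $w_j$, and use $\zeta\le\min(\gamma,1)$. The integrals of the first two terms of (S12) then have norm at most a constant times $\eta\sqrt{\zeta(1+T)}$.

The last term of (S12) has norm $\|RD\|$. It remains to show that $\|RD\|\lesssim_N\zeta\eta^2$. For the mean, (S11) gives

$$
|\mathbb ED_j|\lesssim_N\zeta\sum_iR_{ij}^2(|u_i|+|u_j|).
$$

The symmetric matrix $(R_{ij}^2)$ has row sums at most $\eta^2$, and $R$ has bounded operator norm. Thus $|R\,\mathbb ED|\lesssim_N\zeta\eta^2$.

For the variance, we compute

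$$
\frac{\partial(RD)_\ell}{\partial y_i}
=R_{\ell i}\big(e_i\chi''_i+u_ib''_if_i\big)+u_ib'_i\sum_jR_{\ell j}R_{ji}\chi'_j+\chi'_i\sum_jR_{\ell j}R_{ji}u_jb'_j .
$$

Since $\chi'$ and $b'$ are centered, Hölder's inequality and (S10) bound the squared norm of this expression by a constant times

$$
\zeta^2\Big\{R_{\ell i}^2(\alpha_i^2+u_i^2\eta^2)+\sum_jR_{\ell j}^2R_{ji}^2(u_i^2+u_j^2)\Big\}.
$$

The sum over $\ell$ and $i$ is at most $4\zeta^2\eta^4$. One more use of (S10) gives $\sum_\ell\operatorname{Var}(RD)_\ell\lesssim_N\zeta^2\eta^4$. This proves the first claim.

Now let $\gamma=\infty$. The function $b$ is 2-Lipschitz. Given $y_j$, the variable $y_i$ with $i\ne j$ has law $\mathcal N(R_{ij}y_j,1-R_{ij}^2)$. It follows that $|\mathbb E[b_i\mid y_j]|\le2|R_{ij}|(1+|y_j|)$. The conditional covariance of $y$ is dominated by $\Phi$, so the conditional Poincaré inequality yields

$$
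\mathbb E[e_j^2\mid y_j]\lesssim\alpha_j^2(1+y_j^2).
$$

Put $\epsilon=1/(2+T)$ and split $E_3=\sum_jv_je_j$ according to whether $|y_j|\ge\epsilon$. For the part where this holds, Lemma S4.1(ii) with $w_j=e_j\mathbf 1\{|y_j|\ge\epsilon\}/y_j$ bounds the squared norm of the integral by $C\eta^2T\log(2+T)$. The other part has squared norm at most $C\eta^2\epsilon$, so its integral has squared norm at most $C\eta^2\epsilon T^2\le C\eta^2T$. This proves the second claim. ∎
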